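# Identification and Sharp Bounds for Shift Interventions That Move Treatment Earlier

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift intervention replaces the natural value of a treatment by a function of that value. When the treatment is a time, such as the day of hospital discharge, the two directions of shift pose different problems. A delay can be carried out as a policy. An advance refers to a decision that has not yet been made, and that will depend on covariates not yet seen.

We develop identification theory for advances of a single treatment time, assuming a binary outcome, covariates evolving in continuous time, no unmeasured confounding, and strict positivity. We give sharp bounds, and show that an advance by $\delta$ is identified exactly when the conditional density of the treatment time is known $\delta$ ahead. We then assume that moving treatment changes outcomes at a bounded rate, and find the sharp limiting interval for the marginal effect of an advance. For a positive rate bound, this interval is a point if and only if the jumps of the treatment hazard have zero intensity. For diffusive hazards with regular volatility, the rate bound reduces the width of the identified set from order $\delta^{1/2}$ to order $\delta^{3/2}\sqrt{\log(1/\delta)}$. We obtain both constants exactly.

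## 1 INTRODUCTION

Many questions about changing current practice concern timing. A hospital may ask how many more patients would be readmitted if each had left a day sooner, or how many would survive if antibiotics had been started an hour earlier. Such questions are phrased relative to the time at which each patient was in fact treated.

Interventions of this kind are called *shift interventions* or *modified treatment policies* (Díaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013). Sani, Lee and Shpitser (2020) distinguished *shift interventions on the treated* (SITs), which modify factual treatment values, from *shift interventions as policies* (SIPs), which modify values as they arise under earlier shifts. They showed that SITs can fail to be identified even without hidden variables, because of *recanting witnesses* (Avin et al., 2005). Their application extends the length of stay in an intensive care unit by a day. It adjusts for a fixed covariate vector, so the same formula would apply to shortening the stay.

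This symmetry is lost once the patient's condition evolves during the stay. A *delay* waits for the natural decision and acts later. It is covered by the theory of policies that use past natural values (Richardson and Robins, 2013; Díaz et al., 2026). Rules that fix a treatment duration (Johnson and Tsiatis, 2005) or rescale the treatment hazard (Zhao et al., 2026) also use only the past. An *advance* can only be read as a SIT. It couples the outcome of a patient discharged today with the condition that patient would have shown tomorrow in hospital. To our knowledge, its identification under time-varying covariates has not been characterized.

In this paper we give such a characterization for one treatment time and a binary outcome, under no unmeasured confounding and strict positivity.

- With unrestricted responses, we give closed-form sharp bounds and a complete criterion for identification (Theorem 1). For a diffusive hazard, even the sign of the effect of a small advance is unknown (Theorem 2).
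- When outcomes change with treatment time at a bounded rate, we give sharp bounds in variational form (Theorem 3). Our main result evaluates their limit for small advances and gives a complete criterion for identification of the marginal effect (Theorem 4). The only obstruction comes from jumps of the hazard that arrive with positive intensity.
- For a diffusive hazard under the rate bound, an advance mirrors the corresponding delay. We find the largest possible discrepancy up to $o(\delta^{3/2})$ (Theorem 5).

Several ingredients come from earlier work. Theorem 1 uses rearrangement, which Levis and Bonvini (2026) apply to recanting witnesses in mediation. Our rate bound is related to monotone and smooth treatment response (Manski, 1997; Kim et al., 2018). Hoderlein and Mammen (2007) showed, in a static model, that local averages of individual derivatives can be identified when individual responses are not. Lemma 3 is a two-sided version of the construction of random times with a given conditional survival process (Jeanblanc and Song, 2011; Li and Rutkowski, 2012). The logarithm in Theorem 5 is that of Lévy's modulus of continuity, which also governs optimal stopping with foresight (Bayraktar and Zhou, 2017).

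## 2 PRELIMINARIES

Let $X=(X_t)_{t\ge0}$ be the path that a unit's covariates would follow if treatment were withheld. It takes values in a Polish space and is càdlàg (right-continuous with left limits). Write $X^t$ for the path stopped at $t$, and $(\mathcal F_t)$ for the completed, right-continuous filtration of $X$.

Let $Y(t)\in\{0,1\}$ be the outcome had treatment occurred at time $t$. A $\sigma$-field $\mathcal H$ describes the unit: $X$ is $\mathcal H$-measurable, and $Y(\cdot)$ is jointly measurable in time and $\mathcal H$. Hidden common causes of $X$ and $Y(\cdot)$ are allowed. The natural treatment time is $A$, and we observe $(A,X^A,Y)$ with $Y=Y(A)$. The outcome regression is
$$m_t=\mathbb E[Y(t)\mid\mathcal F_t].$$

We make two assumptions throughout.

**(A1) No unmeasured confounding.** There is an adapted càdlàg hazard $\lambda$ with $P(A>t\mid\mathcal H)=\exp(-\int_0^t\lambda_s\,ds)$.

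**(A2) Strict positivity.** For some $c>0$, we have $c\le\lambda\le1/c$ and $c\le m\le1-c$.

The conditional density of $A$ is then
$$p_t=\lambda_t\exp\Big(-\int_0^t\lambda_s\,ds\Big),$$
so that $\mathbb E[g_A]=\mathbb E\int g_tp_t\,dt$ for bounded optional $g$. Time integrals without limits run over $(0,\infty)$, and "a.e." refers to $dt\otimes P$.

**Lemma 1** *The observed data distribution determines, and is determined by, the law of $X$ together with $\lambda$ and $m$ (a.e.).*

We fix an observed data distribution. A model is *compatible* if it satisfies (A1) and reproduces that distribution. The *identified set* of a parameter is its range over compatible models.

### Delays and Advances

Let $f$ be a shift function such that $f(A)$ has a density $w_t$ given $X$. By (A1),
$$\mathbb E[Y(f(A))]=\int\mathbb E[w_tY(t)]\,dt.\tag{1}$$
For $\delta\ge0$, define
$$\beta(\delta)=\mathbb E[Y(A+\delta)],\qquad \beta(-\delta)=\mathbb E\big[Y(A-\delta\,\mathbb I(A>\delta))\big].$$
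Units treated before time $\delta$ are left unchanged by the advance. The densities are $w_t=p_{t-\delta}$ for the delay, with $p=0$ at negative times, and $w_t=p_{t+\delta}+p_t\mathbb I(t\le\delta)$ for the advance.

We write both effects as the later mean minus the earlier mean:
$$\mathrm{Del}(\delta)=\beta(\delta)-\beta(0)=\int\mathbb E\big[p_t\{Y(t+\delta)-Y(t)\}\big]dt,\tag{2}$$
$$\mathrm{Adv}(\delta)=\beta(0)-\beta(-\delta)=\int\mathbb E\big[p_{t+\delta}\{Y(t+\delta)-Y(t)\}\big]dt.\tag{3}$$
The *marginal effect* of an advance is $\lim_{\delta\downarrow0}\mathrm{Adv}(\delta)/\delta$, when this limit exists.

We call the hazard *diffusive* if
$$d\lambda_t=\lambda_t(b_t\,dt+\sigma_t\,dB_t),$$
where $B$ is an $(\mathcal F_t)$-Brownian motion, $b$ and $\sigma\ge0$ are bounded and predictable, and $\|\sigma_t-\sigma_s\|_q\le C|t-s|^\alpha$ for some $0<\alpha\le1/2$ and $q>1/\alpha$. For example, $X$ may be a nondegenerate diffusion with bounded Lipschitz coefficients, and $\log\lambda_t$ a bounded function of $X_t$ with two bounded continuous derivatives.

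## 3 IDENTIFICATION WITH UNRESTRICTED RESPONSES

For an integrable function $w$ of $(t,X)$, let $Q_t^w$ be the conditional quantile function of $w_t$ given $\mathcal F_t$. Define
$$\mathcal U(w)=\mathbb E\int\int_{1-m_t}^1Q_t^w(x)\,dx\,dt.$$
By Lemma 1, this is a functional of the observed data distribution.

**Theorem 1** *Assume (A1) and (A2), and let $f(A)$ have density $w$ given $X$. The identified set of $\mathbb E[Y(f(A))]$ is $[-\mathcal U(-w),\mathcal U(w)]$. It is a point if and only if $w_t$ is $\mathcal F_t$-measurable for almost every $t$, and the point is then $\mathbb E\int w_tm_t\,dt$.*

Thus every delay is identified. An advance by $\delta$ is identified if and only if $p_{t+\delta}$ is $\mathcal F_t$-measurable for almost every $t$. This holds when the hazard depends only on baseline covariates, in which case we recover the functional estimated by Sani et al. (2020).

Failure can be severe even for small shifts. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

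**Theorem 2** *Assume (A1), (A2) and a diffusive hazard. As $\delta\downarrow0$, the identified set of $\mathrm{Adv}(\delta)$ has endpoints*
$$\pm\sqrt\delta\;\mathbb E\big[\sigma_A\,\varphi(\Phi^{-1}(m_A))\big]+o(\sqrt\delta).$$

Unless $\sigma=0$ a.e., every sufficiently small advance could be either helpful or harmful, whatever the data say about delays.

## 4 IDENTIFICATION WITH A BOUNDED SWITCHING RATE

The bounds above allow an individual's outcome to change arbitrarily often as the treatment time moves. We now limit this. Fix a predictable process $\gamma$ and a positive constant $\bar\gamma$ with $0\le\gamma\le\bar\gamma$. Let $\mathcal M(\gamma)$ be the set of compatible models in which
$$P\big(Y(t)\ne Y(s)\mid\mathcal F_s\big)\le\mathbb E\Big[\int_s^t\gamma_r\,dr\,\Big|\,\mathcal F_s\Big]\quad\text{for all }s<t.\tag{4}$$
For constant $\gamma$, this says that moving treatment by $h$ changes the outcome for at most a fraction $\gamma h$ of the units with a given history.

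**Lemma 2** *Under (A1) and (A2), $\mathcal M(\gamma)$ is nonempty if and only if $m$ has a càdlàg version such that $m_t-\int_0^tk_s\,ds$ is a martingale, for some predictable $k$ with $|k|\le\gamma$. Every model in $\mathcal M(\gamma)$ then has $\mathbb E[Y(t)\mid\mathcal F_t]=m_t$ for all $t$.*

We use this version from now on, and put
$$a_t^\pm=\tfrac12(\gamma_t\pm k_t),\qquad\theta=\mathbb E[k_A].$$
The rates $a^+$ and $a^-$ bound the switches from 0 to 1 and from 1 to 0. By (2) and Lebesgue differentiation, $\mathrm{Del}(\delta)/\delta\to\theta$.

Monotone response is a special case that needs no sensitivity parameter. Suppose $m$ has a bounded drift $k\ge0$. A nondecreasing, right-continuous $Y(\cdot)$ satisfies (4) with equality for $\gamma=k$. Conversely, (4) with $\gamma=k$ forces $Y(t)\ge Y(s)$ almost surely, so $Y(\cdot)$ has such a version. The two assumptions therefore give the same identified sets.

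To state the sharp bounds, let $\mathcal C$ be the set of pairs $(g,\phi)$ with the following properties. The process $g_t=\int_0^t\dot g_s\,ds$ is the integral of a bounded measurable function $\dot g$ of $(t,X)$. The process $\phi$ is bounded and optional, vanishes after some deterministic time, and satisfies $|g|\le\phi$. Define
$$\mathcal U_\gamma(w)=\inf_{(g,\phi)\in\mathcal C}\Big\{\mathcal U(w+\dot g)+\mathbb E\int\phi_t\gamma_t\,dt\Big\}.$$

**Theorem 3** *Assume (A1), (A2) and $\mathcal M(\gamma)\ne\emptyset$, and let $f(A)$ have density $w$ given $X$. The range of $\mathbb E[Y(f(A))]$ over $\mathcal M(\gamma)$ is $[-\mathcal U_\gamma(-w),\mathcal U_\gamma(w)]$.*

Every pair in $\mathcal C$ gives a valid bound. The next two results evaluate the optimal bounds for small advances.

### The Marginal Effect of an Advance

The density $p$ jumps exactly when the hazard does. Mark a jump at time $t$ by $(z,y)=(p_t-p_{t-},m_t)$, its size and the regression after it. The compensator of these marked jumps has a Lebesgue decomposition in time. We write its absolutely continuous part as $\nu_t(dz,dy)\,dt$ and call $\nu_t$ the *jump intensity*.

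The jump intensity is zero if the hazard is continuous, or if it jumps only at predictable times such as scheduled tests. It is nonzero if the hazard reacts instantly to events that arrive at a positive rate.

Let $\overline\Psi_t$ and $\underline\Psi_t$ be the supremum and infimum of $\int z\,u(z,y)\,\nu_t(dz,dy)$ over measurable $u$ satisfying
$$y-1\le u(z,y)\le y,\qquad\int u_+\,d\nu_t\le a_t^+,\qquad\int u_-\,d\nu_t\le a_t^-.\tag{5}$$
Here $u_+$ and $u_-$ are the positive and negative parts. The value $u(z,y)$ represents the net fraction of units whose outcome switches at the jump. This is a fractional knapsack problem, solved by spending each budget on the largest jumps of the relevant sign.

**Theorem 4** *Assume (A1), (A2) and $\mathcal M(\gamma)\ne\emptyset$. As $\delta\downarrow0$, the endpoints of the range of $\mathrm{Adv}(\delta)/\delta$ over $\mathcal M(\gamma)$ converge to those of*
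$$\Big[\theta+\mathbb E\int\underline\Psi_t\,dt,\ \ \theta+\mathbb E\int\overline\Psi_t\,dt\Big].$$
*This interval is a point if and only if $\gamma_t\nu_t=0$ a.e. In that case the marginal effect of an advance exists and equals $\theta$ in every model of $\mathcal M(\gamma)$. Otherwise, two models in $\mathcal M(\gamma)$ have different marginal effects.*

When $\nu=0$, the identified value $\theta$ does not involve $\gamma$. It is then enough to assume that some finite rate bound holds, without knowing it.

### Diffusive Hazards

For diffusive hazards we can determine how fast the interval shrinks.

**Theorem 5** *Assume (A1), (A2), $\mathcal M(\gamma)\ne\emptyset$ and a diffusive hazard. As $\delta\downarrow0$, the range of $\mathrm{Adv}(\delta)$ over $\mathcal M(\gamma)$ has endpoints*
$$\mathrm{Del}(\delta)\pm\sqrt{\tfrac23}\;\mathbb E[\gamma_A\sigma_A]\;\delta^{3/2}\sqrt{\log(1/\delta)}+o(\delta^{3/2}).$$

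The mean under an advance is therefore approximated by
$$2\beta(0)-\beta(\delta)=\mathbb E\big[Y\,(2-p_{A-\delta}/p_A)\big].$$
No functional of the observed data has a smaller worst-case error, up to $o(\delta^{3/2})$. Under monotone response with bounded drift, the constant is $\sqrt{2/3}\,\mathbb E[k_A\sigma_A]$, which is itself identified.

### A Note on Sharpness

Our converses hold at every observed data distribution satisfying the stated assumptions.

Experiments do not narrow these sets if they assign treatment by an adapted hazard. The data from such a trial depend on the model only through the law of $X$ and $m$, by (6) below. Recording post-treatment variables does not help either, unless an assumption links them to the untreated path. They can be appended to any compatible model by drawing from their observed law given $(t,X^t,Y(t))$.

For outcomes in $[0,1]$, replace the left side of (4) by $\mathbb E[|Y(t)-Y(s)|\mid\mathcal F_s]$. Applying our results to $\mathbb I(U\le Y(t))$, with $U$ an independent uniform variable, shows that all bounds and positive identification results remain valid. We claim sharpness only for binary outcomes.

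## 5 AN EXAMPLE

Suppose $X$ records a single event at time $\tau\sim\mathrm{Exp}(1)$. The treatment hazard is 1 before $\tau$ and 5 from $\tau$ on. Let $m_t=\frac12-\frac14e^{-t}$, and assume monotone response, so that $\gamma_t=k_t=\frac14e^{-t}$. Since $m$ does not depend on $X$, the data show no sign of confounding by $X$.

Here $\theta=\frac14\mathbb E[e^{-A}]=11/72$. Until $\tau$, the density jumps at rate 1 by $z=4e^{-t}$. Since $k_t\le m_t$, we get $\overline\Psi_t=e^{-2t}\mathbb I(t\le\tau)$ and $\underline\Psi_t=0$. Theorem 4 gives the interval $[11/72,\,35/72]$.

Both ends are attained. Let half the units have $Y(\cdot)\equiv0$, independently of $\tau$, and let the rest have $Y(t)=\mathbb I(\Theta\le t)$.

- In the first model, $\Theta$ is independent of $\tau$ and equals 0 or an $\mathrm{Exp}(1)$ variable with equal probability.
- In the second, given $\tau$, $\Theta$ equals $0$, $\tau$ or $\tau+\mathrm{Exp}(1)$ with probabilities $1-e^{-\tau}$, $e^{-\tau}/2$ and $e^{-\tau}/2$.

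Both models have $P(\Theta\le t\mid\mathcal F_t)=1-e^{-t}/2$, so they agree on the data and on all delays. Their marginal advance effects are $11/72$ and $35/72$. An analysis that treats $A$ as a point exposure returns the first value.

## 6 CONCLUSIONS

For a single unconfounded treatment time and a binary outcome, under strict positivity, we have characterized what can be learned about treating earlier. Without further assumptions, identification requires the treatment density to be known in advance. With a bounded switching rate, the marginal effect is identified unless the hazard jumps with positive intensity at times when outcomes may switch. Efficient estimation of the bounds, and shifts of an entire schedule of treatments, remain open.

## References

C. Avin, I. Shpitser, and J. Pearl. Identifiability of path-specific effects. In *Proceedings of IJCAI*, 2005.

E. Bayraktar and Z. Zhou. On an optimal stopping problem of an insider. *Theory of Probability and Its Applications*, 61, 2017.

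C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.

I. Díaz and M. J. van der Laan. Population intervention causal effects based on stochastic interventions. *Biometrics*, 68, 2012.

I. Díaz, N. T. Williams, P. Morzywołek, and K. E. Rudolph. Modified treatment policies that depend on the sequence of natural treatment values. arXiv:2605.24167, 2026.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

S. Haneuse and A. Rotnitzky. Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine*, 32, 2013.

S. Hoderlein and E. Mammen. Identification of marginal effects in nonseparable models without monotonicity. *Econometrica*, 75, 2007.

J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.

M. Jeanblanc and S. Song. Random times with given survival probability and their F-martingale decomposition formula. *Stochastic Processes and their Applications*, 121, 2011.

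B. A. Johnson and A. A. Tsiatis. Semiparametric inference in observational duration-response studies, with duration possibly right-censored. *Biometrika*, 92, 2005.

W. Kim, K. Kwon, S. Kwon, and S. Lee. The identification power of smoothness assumptions in models with counterfactual outcomes. *Quantitative Economics*, 9, 2018.

A. W. Levis and M. Bonvini. Sharp mediation analysis with recanting witnesses. arXiv:2612.15458, 2026.

L. Li and M. Rutkowski. Random times and multiplicative systems. *Stochastic Processes and their Applications*, 122, 2012.

C. F. Manski. Monotone treatment response. *Econometrica*, 65, 1997.

T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, CSSS, University of Washington, 2013.

N. Sani, J. J. R. Lee, and I. Shpitser. Identification and estimation of causal effects defined by shift interventions. In *Proceedings of UAI*, PMLR 124, 2020.

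Z. Zhao, A. Ying, and R. Xu. Efficient inference for incremental causal effects of time to treatment. arXiv:2605.29348, 2026.

## 7 Supplement

Part A reduces a causal model to a single process. Part B constructs such processes with prescribed switches. Part C proves the theorems.

Write $\bar p_t=c^{-1}e^{-ct}$, so that $0<p_r\le\bar p_t$ for $r\ge t$. The symbol $\Delta$ denotes a jump. Constants and error terms may depend on the observed data distribution and on $\gamma$, but not on the compatible model.

We use the following standard facts (Dellacherie and Meyer, 1982, Chapter VI; Jacod and Shiryaev, 2003, Chapters I and II).

- Every $(\mathcal F_t)$-optional process agrees a.e. with a Borel function of $(t,X^t)$. For all but countably many $t$, $\mathcal F_t$ is the completion of $\sigma(X^t)$. Jointly measurable conditional laws are thus obtained by disintegrating $e^{-t}dt\otimes P$ given $(t,X^t)$.
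- The optional projection of a bounded càdlàg process is càdlàg. If $K$ is adapted and increasing, a nonnegative measurable integrand in $\mathbb E\int\cdot\,dK$ may be replaced by its optional projection.
- The expected sum of a nonnegative predictable function over marked jumps equals its expected integral against their compensator.

### 7.1 A. Reduction to the Conditional Response

*Proof of Lemma 1:* For Borel $g\ge0$, (A1) gives
$$\mathbb E[g(A,X^A)]=\mathbb E\int g(t,X^t)p_t\,dt,\qquad\mathbb E[g(A,X^A)Y]=\mathbb E\int g(t,X^t)p_tm_t\,dt.\tag{6}$$
These two measures determine the observed distribution. A third observed measure is
$$\mathbb E\int_0^Ag(t,X^t)\,dt=\mathbb E\int g(t,X^t)\,(p_t/\lambda_t)\,dt.$$
Since $p>0$, we recover $m$ a.e. as the density of the second measure with respect to the first, and $\lambda$ as the density of the first with respect to the third. Finally,
$$\mathbb E[g(X^t)]=\mathbb E\Big[g(X^t)\,\mathbb I(A>t)\exp\int_0^t\lambda_s\,ds\Big]$$
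recovers the law of $X$. □

Let $\Pi$ be the set of measurable functions $\pi$ of $(t,X)$ with $0\le\pi\le1$ and $\mathbb E[\pi_t\mid\mathcal F_t]=m_t$ a.e. A compatible model gives an element $\pi_t=\mathbb E[Y(t)\mid X]$ of $\Pi$, and (1) equals $\mathbb E\int w_t\pi_t\,dt$. If the model satisfies (4), then Jensen's inequality gives
$$\mathbb E\big[|\pi_t-\pi_s|\mid\mathcal F_s\big]\le\mathbb E\Big[\int_s^t\gamma_r\,dr\,\Big|\,\mathcal F_s\Big]\quad\text{for all }s<t.\tag{7}$$

Conversely, given $\pi\in\Pi$, take a uniform variable $U$ independent of $X$. Set $Y(t)=\mathbb I(U\le\pi_t)$, and draw $A$ from the density $p$ given $(X,U)$. This model is compatible by Lemma 1. Since $P(Y(t)\ne Y(s)\mid X)=|\pi_t-\pi_s|$, it satisfies (4) whenever $\pi$ satisfies (7).

It therefore suffices to work with $\pi$. The constraints are convex and the targets are affine, so all the identified sets are intervals.

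### 7.2 B. Responses with Prescribed Switches

**Lemma 3** *Let $(\mathcal G_t)$ be a complete, right-continuous filtration contained in $\mathcal F_\infty$. Let $n$ be adapted and càdlàg, with values in a compact subinterval of $(0,1)$. Let $K^+$ and $K^-$ be adapted increasing càdlàg processes, null at 0 and integrable at each time, that are absolutely continuous apart from finitely many jumps in each bounded interval. Suppose that*
$$\Delta K^+\le n,\qquad\Delta K^-\le1-n,\qquad M=n-K^++K^-\text{ is a martingale}.$$
*Then there is an $\mathcal F_\infty$-measurable càdlàg process $\pi$ with values in $[0,1]$ and $\mathbb E[\pi_t\mid\mathcal G_t]=n_t$. Moreover $\pi=\pi_0+V^+-V^-$, where $V^\pm$ are increasing and $\mathbb E\int g\,dV^\pm=\mathbb E\int g\,dK^\pm$ for every $(\mathcal G_t)$-optional $g\ge0$.*

*Proof:* Fix a horizon $H$. On each path, solve the linear equation
$$d\pi_r=\frac{\pi_r}{n_r}\,dK_r^+-\frac{1-\pi_r}{1-n_r}\,dK_r^-\tag{8}$$
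backwards from $\pi_H=n_H$, and call the solution $\pi^H$. Between jumps, the backward flow points into $[0,1]$ at both endpoints. At a jump,
$$\pi_{r-}=\pi_r\Big(1-\frac{\Delta K_r^+}{n_r}\Big)+(1-\pi_r)\frac{\Delta K_r^-}{1-n_r},$$
which is a convex combination of two numbers in $[0,1]$. Hence $0\le\pi^H\le1$.

Put $dR=dK^+/n+dK^-/(1-n)$. Then (8) reads
$$d\pi=dK^+-dK^-+(\pi-n)\,dR.$$
Fix $s\le H$, and let $D$ be the adapted finite variation solution of $dD_r=-D_{r-}dR_r$ with $D_s=1$. Integration by parts gives $d(Dn)=D_-\,dn+n\,dD$. The same formula holds pathwise for $D\pi^H$. Subtracting the two gives $d\{D(\pi^H-n)\}=-D_-\,dM$, and so
$$\pi_s^H=n_s+\int_{(s,H]}D_{r-}\,dM_r.$$

As a process in $H$, the right side is a bounded local martingale. It therefore converges almost surely, to a limit with conditional mean $n_s$ given $\mathcal G_s$. Take this limit at all integers $s$. A solution of (8) on $[0,s]$ depends continuously on its value at $s$, so we obtain a solution $\pi$ on $[0,\infty)$ with $\mathbb E[\pi_t\mid\mathcal G_t]=n_t$ for every $t$.

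Both $\pi$ and $n$ are càdlàg, so $n$ is the optional projection of $\pi$. Let $dV^+=(\pi/n)\,dK^+$ and $dV^-=\{(1-\pi)/(1-n)\}\,dK^-$. Replacing $\pi$ by $n$ inside $\mathbb E\int g\,dV^\pm$ proves the last claim. □

Suppose in addition that $\mathcal G_s\supseteq\mathcal F_s$ and that, for all $s<t$,
$$\mathbb E[n_s\mid\mathcal F_s]=m_s,\qquad\mathbb E[K_t^\pm-K_s^\pm\mid\mathcal F_s]=\mathbb E\Big[\int_s^ta_r^\pm\,dr\,\Big|\,\mathcal F_s\Big].\tag{9}$$
Then $\pi\in\Pi$. Taking $g=\mathbb I_E\mathbb I_{(s,t]}$ with $E\in\mathcal F_s$ shows that (7) holds, because $a^++a^-=\gamma$. The lemma thus yields a model in $\mathcal M(\gamma)$. In this model, (3) and Fubini's theorem give
$$\mathrm{Adv}(\delta)=\mathbb E\int G_s\,d\pi_s,\qquad G_s=\int_{s\vee\delta}^{s+\delta}p_r\,dr\le\delta\bar p_s.\tag{10}$$

*Proof of Lemma 2:* Take a model in $\mathcal M(\gamma)$ and let $m_t=\mathbb E[Y(t)\mid\mathcal F_t]$. By (4), $m+\int_0^\cdot\gamma$ is a submartingale and $m-\int_0^\cdot\gamma$ is a supermartingale. Their means are continuous, so $m$ has a càdlàg modification.

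By uniqueness of the Doob–Meyer decomposition, the predictable part of $m$ has increments between $-\int_s^t\gamma$ and $\int_s^t\gamma$. It therefore equals $\int_0^\cdot k$ with $|k|\le\gamma$. Càdlàg processes that agree a.e. are indistinguishable, so this version of $m$ is common to all models in $\mathcal M(\gamma)$.

For the converse, apply Lemma 3 with $\mathcal G=\mathcal F$, $n=m$ and $K^\pm=\int_0^\cdot a^\pm$. □

### 7.3 C. Proofs of the Theorems

*Proof of Theorem 1:* Let $w$ be any integrable function of $(t,X)$, and put $x_t=Q_t^w(1-m_t)$. For $\pi\in\Pi$,
$$\mathbb E[\pi_tw_t\mid\mathcal F_t]\le x_tm_t+\mathbb E[(w_t-x_t)_+\mid\mathcal F_t]=\int_{1-m_t}^1Q_t^w(x)\,dx.$$
Equality holds for $\pi_t=\mathbb I(w_t>x_t)+\xi_t\mathbb I(w_t=x_t)$, where the adapted fraction $\xi_t$ makes the conditional mean equal to $m_t$. Thus
$$\mathcal U(w)=\max_{\pi\in\Pi}\mathbb E\int\pi_tw_t\,dt.\tag{11}$$
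Applying this to $-w$ gives the lower endpoint.

For $0<m_t<1$, we have $\int_{1-m_t}^1Q_t^w\ge m_t\int_0^1Q_t^w\ge\int_0^{m_t}Q_t^w$. Equality holds if and only if $Q_t^w$ is constant on $(0,1)$. This proves the criterion. □

*Proof of Theorem 2:* Put $v=p\sigma$, so that $dp_t=p_t(b_t-\lambda_t)\,dt+v_t\,dB_t$. For $0\le r\le1$, the Burkholder–Davis–Gundy and Minkowski inequalities give, in turn,
$$\begin{gathered}\|p_{s+r}-p_s\|_q\le C\bar p_sr^{1/2},\qquad\|v_{s+r}-v_s\|_q\le C\bar p_sr^{\alpha},\\ \|p_{s+r}-p_s-v_s(B_{s+r}-B_s)\|_q\le C\bar p_sr^{1/2+\alpha}.\end{gathered}\tag{12}$$
So the density of the advanced time differs from $w'_t=p_t+v_t(B_{t+\delta}-B_t)$ by $O(\delta^{1/2+\alpha})$ in $L^1(dt\otimes P)$. By (11), $\mathcal U$ is 1-Lipschitz in that norm.

Given $\mathcal F_t$, the variable $w'_t$ is normal with mean $p_t$ and variance $v_t^2\delta$. Hence
$$\pm\,\mathcal U(\pm w')=\mathbb E\int\big\{p_tm_t\pm\sqrt\delta\,v_t\,\varphi(\Phi^{-1}(m_t))\big\}dt.$$
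The first term integrates to $\beta(0)$, and the claim follows. □

*Proof of Theorem 3:* For $\pi\in\Pi$ and $(g,\phi)\in\mathcal C$, put
$$T(\pi;g,\phi)=\mathbb E\int(\pi_t\dot g_t+\phi_t\gamma_t)\,dt.$$
We claim that $\pi$ agrees a.e. with a process satisfying (7) if and only if $T(\pi;\cdot)\ge0$ on $\mathcal C$.

If (7) holds, Lebesgue differentiation and bounded convergence give
$$-\mathbb E\int\pi_t\dot g_t\,dt=\lim_{h\downarrow0}\mathbb E\int g_t\frac{\pi_{t+h}-\pi_t}{h}\,dt\le\lim_{h\downarrow0}\mathbb E\int\frac{\phi_t}{h}\int_t^{t+h}\gamma_r\,dr\,dt=\mathbb E\int\phi_t\gamma_t\,dt.$$

Conversely, suppose $T(\pi;\cdot)\ge0$. Let $s<t$ be Lebesgue points of the map $r\mapsto\pi_r\in L^1(P)$, and let $E\in\mathcal F_s$. Let $\chi$ be the trapezoid that rises from 0 to 1 on $[s,s+h]$ and falls to 0 on $[t,t+h]$. Take $\phi=\mathbb I_E\chi$ and $g=\mathrm{sign}(\pi_t-\pi_s)\phi$. Letting $h\downarrow0$ gives
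$$\mathbb E[\mathbb I_E|\pi_t-\pi_s|]\le\mathbb E\Big[\mathbb I_E\int_s^t\gamma_r\,dr\Big].$$
Thus $\pi$ is Lipschitz in $L^1(P)$ on a set of times of full measure. Extend it by continuity and take a jointly measurable version. Approaching $s$ and $t$ from the right gives (7) for all $s<t$, which proves the claim.

We now use the minimax theorem of Fan (1953) in the following form. If a function on a product of convex sets is affine in each argument, and the first set is compact with the function continuous on it, then $\max\inf=\inf\max$. The set $\Pi$ is convex and weak\* compact in $L^\infty(dt\otimes P)$, and $\mathcal C$ is a convex cone. By (11),
$$\mathcal U_\gamma(w)=\max_{\pi\in\Pi}\Big\{\mathbb E\int\pi_tw_t\,dt+\inf_{\mathcal C}T(\pi;\cdot)\Big\}.$$
The inner infimum is 0 if $\pi$ has a version satisfying (7), and $-\infty$ otherwise. This gives the upper endpoint and its attainment. The lower endpoint follows by using $-w$. □

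*Proof of Theorem 4:* We treat the upper endpoint. The lower endpoint follows by the same argument with the signs of all increments of $p$ reversed.

Let $S$ be a predictable $dt\otimes P$-null set carrying the singular part of the compensator. After enlarging $S$, we may assume that off $S$ the measure $\nu_t$ is carried by $\{0<|z|\le\bar p_t,\ c\le y\le1-c\}$ and is finite on each set $\{|z|>\eta\}$. Put $\nu_t=0$ on $S$.

For a pair of nonnegative numbers $\phi=(\phi^+,\phi^-)$, define
$$\rho(z,y;\phi)=(z-\phi^+)_+\,y+(-z-\phi^-)_+\,(1-y).$$
Whenever $0\le y\le1$ and $y-1\le u\le y$,
$$zu\le\phi^+u_++\phi^-u_-+\rho(z,y;\phi).\tag{13}$$

*Step 1: the knapsack problem.* Fix $\eta>0$. Off $S$, let
$$\psi_t^+=\inf\Big\{x\ge0:\int\mathbb I(z>x\vee\eta)\,y\,d\nu_t\le a_t^+\Big\},$$
and define $\psi_t^-$ in the same way from $(-z,1-y,a_t^-)$.

Let $u_t(z,y)$ equal $y$ where $z>\psi_t^+\vee\eta$, and $y-1$ where $-z>\psi_t^-\vee\eta$. If $\psi_t^\pm>0$, then on the tie $\pm z=\psi_t^\pm$ use the fraction of these values that exhausts the budget $a_t^\pm$. Let $u_t=0$ elsewhere. On $S$, put $u_t=0$ and $\psi_t^\pm=\bar p_t$.

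These functions are predictable, $0\le\psi^\pm\le\bar p$, and $u_t$ satisfies (5). Off $S$,
$$\Psi_t^\eta:=\int zu_t\,d\nu_t=\psi_t^+a_t^++\psi_t^-a_t^-+\int_{|z|>\eta}\rho(z,y;\psi_t)\,d\nu_t.\tag{14}$$
By (13), no feasible function gains more than $\Psi_t^\eta$ on $\{|z|>\eta\}$. It gains at most $\eta\bar\gamma$ elsewhere. Therefore
$$(\overline\Psi_t-\eta\bar\gamma)_+\le\Psi_t^\eta\le\overline\Psi_t\le\bar\gamma\bar p_t,$$
and $\mathbb E\int\Psi_t^\eta\,dt\to\mathbb E\int\overline\Psi_t\,dt$ as $\eta\downarrow0$.

*Step 2: a bound for fixed $\delta$.* In every model of $\mathcal M(\gamma)$, (4) and Lemma 2 imply
$$\mathbb E\big[\{Y(t+\delta)-Y(t)\}_\pm\mid\mathcal F_t\big]\le\mathbb E\Big[\int_t^{t+\delta}a_r^\pm\,dr\,\Big|\,\mathcal F_t\Big].$$
Subtract (2) from (3), and apply (13) with $z=p_{t+\delta}-p_t$, $y=Y(t+\delta)$ and $u=Y(t+\delta)-Y(t)$. Since $\rho$ is affine in $y$, conditioning on $\mathcal F_{t+\delta}$ replaces $y$ by $m_{t+\delta}$. For any optional $\phi^\pm\ge0$ we obtain
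$$\mathrm{Adv}(\delta)-\mathrm{Del}(\delta)\le\mathbb E\int\Big\{\sum_\pm\phi_t^\pm\int_t^{t+\delta}a_r^\pm\,dr+\rho(p_{t+\delta}-p_t,m_{t+\delta};\phi_t)\Big\}dt.\tag{15}$$
The right side depends only on the observed data distribution and $\gamma$.

*Step 3: the limit of the bound.* Let $\tau_1<\tau_2<\cdots$ be the times at which $|\Delta p|>\eta$. There are finitely many on each path, because $p$ is càdlàg and tends to 0. Let $\tilde p$ be $p$ with these jumps subtracted.

Call $r\ge\delta$ *bad* if $|\tilde p_r-\tilde p_{r-\delta}|>2\eta$, or if $(r-\delta,r]$ contains at least two of the $\tau_i$. Fix an integer $J$, and let $\zeta$ be the minimum of $\tau_J$ and the infimum of the bad times. This is a stopping time. The process $\tilde p$ is càdlàg, has a limit at infinity, and has jumps of size at most $\eta$. So each path has no bad times once $\delta$ is small, and
$$\limsup_{\delta\downarrow0}P(\zeta<\infty)\le P(\tau_J<\infty).$$

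Take continuous adapted processes $\chi^\pm$ with $0\le\chi^\pm\le\bar p$. In (15), choose
$$\phi_t^\pm=\chi_t^\pm+(2\eta\wedge\bar p_t)\ \text{ for }t<\zeta,\qquad\phi_t^\pm=\bar p_t\ \text{ for }t\ge\zeta.$$
Since $|p_{t+\delta}-p_t|\le\bar p_t$, the term $\rho$ is bounded as follows.

- It vanishes if $t\ge\zeta$.
- It is at most $1/c$ if $\zeta-\delta\le t<\zeta$.
- It vanishes if $t+\delta<\zeta$ and $(t,t+\delta]$ contains no $\tau_i$.
- Otherwise $(t,t+\delta]$ contains exactly one $\tau_i$, with $i<J$, and the term is at most $\rho(\Delta p_{\tau_i},m_{t+\delta};\chi_t)$.

Divide (15) by $\delta$. Continuity of $\chi$, right-continuity of $m$ and dominated convergence give
$$\limsup_{\delta\downarrow0}\sup_{\mathcal M(\gamma)}\frac{\mathrm{Adv}(\delta)}\delta\le\theta+\Lambda(\chi)+\bar\gamma\int(2\eta\wedge\bar p_t)\,dt+CP(\tau_J<\infty),\tag{16}$$
where $C=1/c+\bar\gamma/c^2$ and
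$$\Lambda(\chi)=\mathbb E\int(\chi_t^+a_t^++\chi_t^-a_t^-)\,dt+\mathbb E\sum_{i<J,\ \tau_i<\infty}\rho(\Delta p_{\tau_i},m_{\tau_i};\chi_{\tau_i}).$$

The functional $\Lambda$ is Lipschitz in $\chi/\bar p$ for the $L^1$ norm of the finite measure
$$g\mapsto\mathbb E\int g_t\bar p_t\,dt+\mathbb E\sum_{i<J,\ \tau_i<\infty}g_{\tau_i}$$
on the predictable $\sigma$-field. Bounded continuous adapted processes form an algebra that generates this $\sigma$-field, so they are dense in this $L^1$ space. After truncating the approximations, (16) extends to all predictable $\chi$ with $0\le\chi^\pm\le\bar p$.

Take $\chi=\psi$. Jumps in $S$ contribute nothing to $\Lambda(\psi)$. Extending the sum to all $i$, compensating, and using (14) gives $\Lambda(\psi)\le\mathbb E\int\Psi_t^\eta\,dt$. Letting $J\to\infty$ and then $\eta\downarrow0$ bounds the left side of (16) by $\theta+\mathbb E\int\overline\Psi_t\,dt$.

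*Step 4: attainment.* With $u$ from Step 1, put
$$K_t^\pm=\sum_{\tau_i\le t}\{u_{\tau_i}(\Delta p_{\tau_i},m_{\tau_i})\}_\pm+\int_0^t\Big(a_s^\pm-\int(u_s)_\pm\,d\nu_s\Big)ds.$$
These processes are increasing and have compensators $\int_0^\cdot a^\pm$. They satisfy $\Delta K^+\le m$ and $\Delta K^-\le1-m$. Lemma 3 therefore applies with $\mathcal G=\mathcal F$ and $n=m$, and (9) holds.

In (10), $G_s/\delta\to p_s$ for every $s>0$. Write $K=K^+-K^-$. Dominated convergence and Lemma 3 give
$$\lim_{\delta\downarrow0}\frac{\mathrm{Adv}(\delta)}\delta=\mathbb E\int p_s\,dK_s=\mathbb E\int p_{s-}\,dK_s+\mathbb E\sum_s\Delta p_s\Delta K_s=\theta+\mathbb E\int\Psi_t^\eta\,dt.$$
Letting $\eta\downarrow0$ matches the bound of Step 3.

*Step 5: the criterion.* The function $u=0$ is feasible, so $\underline\Psi_t\le0\le\overline\Psi_t$. Both vanish if $\gamma_t\nu_t=0$.

Suppose $\gamma_t>0$ and $\nu_t\ne0$. Then one of $a_t^\pm$ is positive, and $z$ has constant sign on some set of finite positive $\nu_t$-measure. Since $c\le y\le1-c$, a small multiple of the indicator of this set, with the permitted sign, is feasible. Its value is nonzero, so $\underline\Psi_t<\overline\Psi_t$.

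If this happens on a set of positive $dt\otimes P$-measure, apply Step 4 to each endpoint with $\eta$ small. This gives two models with different marginal effects. □

*Proof of Theorem 5:* Put
$$\Gamma=\mathbb E\int v_s\gamma_s\,ds=\mathbb E[\gamma_A\sigma_A],\qquad\ell=\sqrt{2\log(1/\delta)}.$$
We show that $\mathrm{Del}(\delta)=\delta\theta+o(\delta^{3/2})$, and that the endpoints for $\mathrm{Adv}(\delta)$ are $\delta\theta\pm\Gamma\ell\sqrt{\delta^3/3}+o(\delta^{3/2})$.

*Step 1: the delay.* By (2), $\mathrm{Del}(\delta)=\int_0^\delta\mathbb E\int p_tk_{t+r}\,dt\,dr$. Write
$$p_tk_{t+r}=p_{t+r}k_{t+r}-(p_{t+r}-p_t)k_t-(p_{t+r}-p_t)(k_{t+r}-k_t),$$
and integrate against $dt\otimes P$. The first term gives $\theta+O(r)$. The second gives $O(r)$, since only the drift of $p$ contributes. By (12), the third is at most $Cr^{1/2}\int\bar p_t\|k_{t+r}-k_t\|_2\,dt$ in absolute value. This is $o(r^{1/2})$ by continuity of translation in $L^2$. Hence $\mathrm{Del}(\delta)=\delta\theta+o(\delta^{3/2})$.

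*Step 2: a bound for all models.* Let $N=\lceil\log(1/\delta)\rceil$, $h=\delta/N$ and $I_s=Y(s+h)-Y(s)$. Split the increment in (3) into $N$ steps of length $h$ and change variables:
$$\mathrm{Adv}(\delta)=\mathbb E\int I_s\sum_{i=1}^Np_{s+ih}\,ds+O(\delta^2).$$
The error comes from $s<\delta$, and is bounded using $\mathbb E|I_s|\le\bar\gamma h$. By (12),
$$\sum_{i=1}^Np_{s+ih}=Np_s+\varsigma v_sZ_s+R_s,\qquad\|R_s\|_q\le CN\bar p_s\delta^{1/2+\alpha}.$$
Here $\varsigma Z_s=\sum_i(B_{s+ih}-B_s)$, the variable $Z_s$ is standard normal and independent of $\mathcal F_s$, and
$$\varsigma^2=h\sum_{i=1}^Ni^2=\tfrac13N^2\delta\,\{1+O(1/N)\}.$$

The term $Np_s$ contributes
$$N\,\mathbb E\int p_s\int_s^{s+h}k_r\,dr\,ds=\delta\theta+O(\delta\sqrt h)=\delta\theta+o(\delta^{3/2}).$$
By Hölder's inequality, the contribution of $R_s$ is at most $CN\delta^{1/2+\alpha}h^{1-1/q}$ in absolute value. This is $o(\delta^{3/2})$ because $q>1/\alpha$.

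For the middle term, let $x=\sqrt{2\log(1/h)}=\ell+o(1)$. We have
$$|Z_sI_s|\le x|I_s|+(|Z_s|-x)_+,\qquad\mathbb E(|Z_s|-x)_+\le2\varphi(x)/x^2\le h/x^2.$$
By (4) and (12), the middle term is at most
$$\varsigma\,\mathbb E\int v_s\Big(x\int_s^{s+h}\gamma_r\,dr+\frac h{x^2}\Big)ds=\varsigma h\,\{x\Gamma+O(xh^\alpha)+O(x^{-2})\}$$
in absolute value. Since $x/N\to0$, this equals $\Gamma\ell\sqrt{\delta^3/3}+o(\delta^{3/2})$. Thus, uniformly over $\mathcal M(\gamma)$,
$$|\mathrm{Adv}(\delta)-\delta\theta|\le\Gamma\ell\sqrt{\delta^3/3}+o(\delta^{3/2}).$$

*Step 3: models that attain the bound.* We place upward switches just before unusually fast rises of the hazard, and downward switches just before unusually fast falls. Put
$$W_s=\sqrt{3/\delta^3}\int_s^{s+\delta}(B_r-B_s)\,dr,$$
which is standard normal and independent of $\mathcal F_s$. Let $\epsilon=2\bar\gamma\delta/c$. For small $\delta$, define $x>0$ by $1-\Phi(x)=\epsilon$, so that again $x=\ell+o(1)$. Set
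$$\kappa_s^\pm=a_s^\pm\,\mathbb I(\pm W_s>x)/\epsilon,\qquad\kappa=\kappa^+-\kappa^-.$$
Then $\mathbb E[\kappa_s^\pm\mid\mathcal F_s]=a_s^\pm$ and $\delta|\kappa|\le c/2$.

Use the filtration $\mathcal G_s=\mathcal F_{s+\delta}$, to which $K^\pm=\int_0^\cdot\kappa^\pm$ are adapted, and define
$$n_s=m_{s+\delta}-\mathbb E\Big[\int_s^{s+\delta}\kappa_r\,dr\,\Big|\,\mathcal F_{s+\delta}\Big]\in[c/2,\,1-c/2].$$
Because $\mathbb E[\kappa_r\mid\mathcal F_r]=k_r$, the process
$$M_t=m_t-\mathbb E\Big[\int_0^t\kappa_r\,dr\,\Big|\,\mathcal F_t\Big]$$
is an $(\mathcal F_t)$-martingale. Hence $n_s-K_s^++K_s^-=M_{s+\delta}$ is a $(\mathcal G_s)$-martingale, and $n$ has a càdlàg version. The same identity for $\kappa$ gives $\mathbb E[n_s\mid\mathcal F_s]=m_s$. So Lemma 3 and (9) yield a model in $\mathcal M(\gamma)$.

The process $G$ in (10) is continuous and $(\mathcal G_s)$-adapted. In this model, therefore,
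$$\mathrm{Adv}(\delta)=\mathbb E\int G_s\kappa_s\,ds=\mathbb E\int\kappa_s\int_s^{s+\delta}p_r\,dr\,ds+O(\delta^2).$$
By (12),
$$\int_s^{s+\delta}p_r\,dr=\delta p_s+\sqrt{\delta^3/3}\;v_sW_s+R'_s,\qquad\|R'_s\|_q\le C\bar p_s\delta^{3/2+\alpha}.$$
The first term contributes $\delta\theta$. The last contributes $o(\delta^{3/2})$ by Hölder's inequality, since $\|\kappa_s\|_{q/(q-1)}\le C\delta^{-1/q}$. For the middle term,
$$\mathbb E[\kappa_sW_s\mid\mathcal F_s]=\gamma_s\varphi(x)/\epsilon\ge\gamma_sx.$$
Hence $\mathrm{Adv}(\delta)\ge\delta\theta+\Gamma\ell\sqrt{\delta^3/3}+o(\delta^{3/2})$, which matches Step 2. Replacing $W$ by $-W$ in the definition of $\kappa^\pm$ gives the lower endpoint. □
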